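\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\eps}{\varepsilon}
\newcommand{\pv}{\widehat{P}}

\title{General linear hypothesis testing of high-dimensional mean vectors with size error of optimal order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}\ \ We study the general linear hypothesis testing (GLHT) problem for high-dimensional mean vectors with unequal covariance matrices. Cao, Qiu and Park (2024) showed that the size of their random integration test converges to the nominal level under a factor model, balanced samples and a trace condition. We modify their test and assume only that linear functionals of the data have bounded standardized moments of some order $s>2$. The size error is then $O(n_*^{2-s})$, where $n_*$ is the smallest sample size, uniformly in the dimension, the number of groups and the covariance matrices. Under the original assumptions this is $O(n_*^{-2})$. The power is arbitrarily close to that of the Gaussian $L^2$-norm test with known covariance, and no test with this property has a uniform size error of smaller order. For log-concave populations the error can be made smaller than $\exp(-n_*^{c})$.

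\section{Introduction}\label{sec1}

In genomics, imaging and finance, one often compares several populations through far more variables than there are subjects. Hotelling's statistic is then undefined, and it is usually replaced by an estimate of a squared distance between means. This paper asks how accurately such a test can be calibrated when the covariance matrices and the distributions are unknown. For $k=1,\ldots,K$, let $Y_{k1},\ldots,Y_{kn_k}$ be i.i.d.\ vectors in $\mathbb R^p$ with mean $\mu_k$ and covariance matrix $\Sigma_k$. The $K$ samples are independent, and $n_*=\min_kn_k$. The GLHT problem is
\begin{equation}\label{H}
H_0:GM=0\qquad\text{vs.}\qquad H_1:GM\neq0,
\end{equation}
where $M=(\mu_1,\ldots,\mu_K)^T$ and $G$ is a known $q\times K$ matrix. It includes the two-sample Behrens--Fisher problem, one-way MANOVA and tests of a single linear combination of the means.

For $K=2$, \citet{BS} and \citet{CQ} obtained normal limits for $L^2$-norm statistics when no eigenvalue of the covariance matrices dominates. \citet{WX} removed the eigenvalue condition with an approximate randomization test, whose size converges to the nominal level under fourth moments. \citet{W26} proposed a calibration by random rotations. It is exact for normal data, and under fourth moment conditions its error is bounded by a multiple of $n_*^{-1/42}$. Approximating the statistic by a Gaussian quadratic form is slow even when that form is known. \citet{HLDG} proved the dimension-free rate $n^{-1/14}$. For a fixed degenerate kernel with three moments and $d$ nonzero eigenvalues, \citet{LLSSX} showed that the optimal rate is $n^{-\min(d,3)/6}$.

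For general $K$, \citet{ZGZ} tested \eqref{H} with a U-statistic, and \citet{ZZG} used a chi-square approximation. \citet{CQP} applied the random integration method of \citet{J24} and obtained a weighted U-statistic $T_n$. Their main result (Theorem 2 there) is that $T_n$ is asymptotically normal under $H_0$. It assumes a fixed $K$, a factor model with four moments (their (A1) and (A2)), proportional sample sizes (A3) and a trace condition (A4), and it gives no rate. In fixed dimension, higher-order accuracy is available from the iterated bootstrap \citep{Beran,Hall}. That theory rests on Edgeworth expansions, and so on smoothness of the distribution and on many moments.

We construct a $p$-value whose null density differs from $1$ by $O(n_*^{2-s})$ when the data have $s>2$ moments. The error is $O(n_*^{-1})$ with three moments, $O(n_*^{-2})$ with four and $O(n_*^{-6})$ with eight. The factor model, (A3) and (A4) are not needed, $K$ and $p$ are unrestricted, and the data may be discrete. Under the assumptions of \citet{CQP} the new $p$-value is asymptotically equivalent to theirs, and their normal limit and power formula follow as corollaries. We also prove that the order $n_*^{2-s}$ is optimal among all tests with comparable power.

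Several ingredients are borrowed. The reduction to one sample goes back to \citet{Sch} and \citet{And}. We then use Fisher's sign changes, whose large-sample theory is due to \citet{Hoe} and \citet{Rom}. \citet{KS} used signed weights to speed up the central limit theorem, and the extra accuracy of two-sided tests is familiar from Edgeworth theory \citep{Hall}. Our weights cancel all odd moments of order below $s$ while retaining almost all the information on the means. We combine them with a replacement argument of Lindeberg type that treats two observations at a time and needs only $s$ moments.

Section \ref{sec2} defines the test and states the results. Section \ref{sec3} discusses their limits. The proofs are in the Appendix.

\section{Test procedure and main results}\label{sec2}

\subsection{Test procedure}

Let $W$ be a nonrandom positive definite $p\times p$ matrix. Random integration produces a $W$ that is diagonal plus rank one, but we do not use this form or any particular normalization of $G$. With $g_k$ the $k$th column of $G$, put
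\[
A_k=g_k\otimes W^{1/2},\qquad \theta=\sum_kA_k\mu_k,\qquad \Omega=\sum_k\frac{A_k\Sigma_kA_k^T}{n_k}.
\]
Then $H_0$ says that $\theta=0$. We assume $\Omega\ne0$. In terms of the sample means and covariance matrices, the statistic of \citet{CQP} is
\[
T_n=\Big\|\sum_kA_k\overline Y_k\Big\|^2-\sum_k\frac{\tr(A_k\widehat\Sigma_kA_k^T)}{n_k}.
\]
It is the U-statistic for $\|\theta\|^2$. Let $T_{n0}$ be its value for the centered data $Y_{ki}-\mu_k$, and let $\sigma^2=\Var(T_{n0})$. The variance formulas in that paper give
\begin{equation}\label{var}
\Var(T_n)=\sigma^2+4\theta^T\Omega\theta,\qquad 1\le\frac{\sigma^2}{2\tr\Omega^2}\le\frac{n_*}{n_*-1}.
\end{equation}

Our test depends on a moment order $s>2$ and an integer $\lambda\ge2$, which controls the loss of power. Write $r=\lceil s\rceil$. We first choose weights.

\begin{lemma}\label{weights}
There are an integer $b\le260\lambda^3r^{18}$ and real numbers $w_1,\ldots,w_b$ such that
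\[
\sum_iw_i=1,\qquad b\sum_iw_i^2\le1+\frac2\lambda,\qquad \sum_iw_i^j=0\quad\text{for all odd $j$ with }3\le j<s.
\]
\end{lemma}

\begin{remark}
Any weights with these properties may be used. For $s\le3$, take $b=w_1=1$. For $s\le5$ and $\lambda\ge4$, take $\lambda^3$ weights equal to $1$ and one equal to $-\lambda$, and divide them by their sum.
\end{remark}

Next we reduce the data to one sample. Let $m=\lfloor n_*/(\lambda b)\rfloor$, which we assume to be at least $4$, and let $\ell_k=\lfloor n_k/(mb)\rfloor\ge\lambda$. From the $k$th sample take $m$ disjoint blocks of $\ell_kb$ observations, without looking at the data. Let $\widetilde Y_{kj}$ be the weighted sum of the $j$th block, in which each weight $w_i/\ell_k$ is used $\ell_k$ times. The vectors
\[
V_j=\sum_kA_k\widetilde Y_{kj},\qquad j=1,\ldots,m,
\]
are i.i.d.\ with mean $\theta$.

Finally we change signs. For an array $h=(h_{jl})_{j<l}$ with Euclidean norm $\|h\|$ and for $\eps\in\{-1,1\}^m$, define
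\[
Q_\eps(h)=\sum_{j<l}\eps_j\eps_lh_{jl},\qquad \Theta_\eps(h)=\arctan\frac{Q_\eps(h)}{\|h\|},\qquad\Theta_\eps(0)=0.
\]
The subscript $1$ stands for $\eps=(1,\ldots,1)$, and $\E_\eps$ is the average over all $\eps$. Let $H$ be the standard Cauchy distribution function, and let $\zeta\sim H$ be independent of the data. With $h_{jl}=V_j^TV_l$, our $p$-value is
\begin{equation}\label{pv}
\pv=1-F_h\{\Theta_1(h)+\zeta/\lambda\},\qquad F_h(y)=\E_\eps H\{\lambda(y-\Theta_\eps(h))\}.
\end{equation}
We reject $H_0$ at level $\alpha$ if $\pv\le\alpha$. The ratio $Q_1(h)/\|h\|$ plays the role of the studentized $T_n$, and the small perturbation $\zeta/\lambda$ replaces smoothness assumptions on the data.

\subsection{Main results}

Write $\|\cdot\|_s$ for the $L^s$ norm. We use one assumption.
\begin{enumerate}
\item[(M$_s$)] There is $\kappa\ge1$ such that $\|v^T(Y_{k1}-\mu_k)\|_s\le\kappa(v^T\Sigma_kv)^{1/2}$ for all $v\in\mathbb R^p$ and all $k$.
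\end{enumerate}

\begin{remark}
Assumptions (A1) and (A2) of \citet{CQP}, with factor kurtosis $3+\Delta$, imply (M$_4$) with $\kappa^4=3+|\Delta|$. Assumption 2 of \citet{WX} is equivalent to (M$_4$). Independent $t_4$ factors, which are used in the simulations of \citet{CQP} but violate (A2), satisfy (M$_s$) for every $s<4$.
\end{remark}

Put $\Lambda=\kappa\lambda s$. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change from line to line. Let $X_j=V_j-\theta$, $\Psi=\Cov(X_1)$ and $|z|^2=z^T\Psi z$. The first lemma describes the reduced sample.

\begin{lemma}\label{mom}
Under (M$_s$):
\begin{enumerate}
\item[(a)] $\Omega\le\Psi/m\le(1+4/\lambda)\Omega$ in the positive semidefinite order;
\item[(b)] $\|X_1^TBX_1\|_{s/2}\le4s\kappa^2\tr(B\Psi)$ for every positive semidefinite $B$;
\item[(c)] every odd polynomial in $X_1$ of degree less than $s$ has mean zero.
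\end{enumerate}
\end{lemma}

Fix $u\in(0,1)$ and let $y_h=F_h^{-1}(1-u)$. Given the data, the density of $\pv$ at $u$ is
\begin{equation}\label{phi}
\varphi(h)=\frac{H'\{\lambda(y_h-\Theta_1(h))\}}{\E_\eps H'\{\lambda(y_h-\Theta_\eps(h))\}}.
\end{equation}
Its derivatives have bounds that do not depend on $m$ or $u$. For an array $e$, put $\|e\|_*=\|e\|+|Q_1(e)|$.

\begin{lemma}\label{smooth}
We have $0\le\varphi\le C\lambda^2$. For $h\ne0$, $1\le j\le2r$ and arrays $e_1,\ldots,e_j$,
\[
|D^j\varphi(h)[e_1,\ldots,e_j]|\le\Lambda^{Cs}\prod_{i=1}^j\frac{\|e_i\|_*}{\|h\|}.
\]
\end{lemma}

Let $f(x_1,\ldots,x_m)$ be the value of $\varphi$ at the array $(x_j^Tx_l)_{j<l}$, and let $\Delta_jf$ be the odd part of $f$ in the variable $x_j$. For vectors $z_3,\ldots,z_m$, put
\[
\rho^2=\sum_{3\le j<l}(z_j^Tz_l)^2,\qquad S=\sum_{l\ge3}|z_l|^2,\qquad Z=\sum_{l\ge3}z_l.
\]
The next two lemmas show that the part of $f$ that is odd in two variables has mean $O(m^{-s})$.

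\begin{lemma}\label{two}
Under (M$_s$), for fixed $z_3,\ldots,z_m$ with $\rho>0$,
\[
|\E\,\Delta_1\Delta_2f(X_1,X_2,z_3,\ldots,z_m)|\le\Lambda^{Cs}J,\qquad
J=\Big(\frac{S+|Z|^2}{\rho^2}\Big)^s+\Big(\frac{\tr\Psi^2}{\rho^2}\Big)^{s/2}.
\]
\end{lemma}

\begin{lemma}\label{self}
Assume (M$_s$). Let $z_3,\ldots,z_m$ be independent, each distributed as $X_1$ or as $X_1$ times an independent fair sign. Then $\E\min(1,J)\le\Lambda^{Cs^2/(s-2)}m^{-s}$, where $J=\infty$ if $\rho=0$.
\end{lemma}

These lemmas lead to our main theorem.

\begin{theorem}\label{size}
Under (M$_s$) and $H_0$, for all $p$, $K$, $G$, $W$ and $\Sigma_1,\ldots,\Sigma_K$, the density of $\pv$ differs from $1$ on $(0,1)$ by at most
\[
\eta=(\kappa\lambda s)^{Cs^2/(s-2)}\,n_*^{2-s}.
\]
In particular, $|P(\pv\le\alpha)-\alpha|\le\eta\alpha$ for every $\alpha\in(0,1)$.
\end{theorem}

Since the dependence on $s$ is explicit, $s$ may grow with the sample size.

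\begin{corollary}\label{light}
Suppose that (M$_s$) holds for every $s>2$ with $\kappa=\kappa_0s$. There is an absolute $c>0$ such that the choice $s=\lambda=\lceil n_*^c\rceil$ gives $m\ge n_*^{1/2}$ and $\eta\le\exp(-n_*^c)$, whenever $n_*$ exceeds a constant depending only on $\kappa_0$.
\end{corollary}

All log-concave distributions satisfy this hypothesis with an absolute $\kappa_0$ \citep{Bor}.

\begin{remark}
The average over $2^m$ signs need not be computed. Draw $B$ independent copies of $\Theta_\eps(h)+\zeta/\lambda$, with new signs and new noise, and count those exceeding the observed value. Given $\pv$, the count is binomial with parameters $B$ and $\pv$. By Theorem \ref{size}, each of its $B+1$ values has null probability within $\eta/(B+1)$ of $1/(B+1)$. The Monte Carlo test is therefore equally accurate, for every $B$.
\end{remark}

We turn to the power. Let $N\sim N(0,\Omega)$, let $F_\Omega$ be the distribution function of $\|N\|^2-\tr\Omega$, and let $c_\alpha$ be the upper $\alpha$ quantile of $\|N\|^2$. For normal data with known covariance matrices, the $L^2$-norm test has power
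\[
\pi_\alpha(\theta)=P(\|\theta+N\|^2>c_\alpha).
\]

\begin{theorem}\label{power}
Consider any sequence of models satisfying (M$_\nu$) with fixed $\nu>2$ and $\kappa$. All other quantities, including $\theta$ and the order $s$ of the weights, may vary. If $\lambda\to\infty$ and $m\to\infty$, then
\begin{enumerate}
\item[(a)] $\sup_t|P(T_n\le t)-P(\|\theta+N\|^2-\tr\Omega\le t)|\to0$;
\item[(b)] $\pv-\{1-F_\Omega(T_n)\}\to0$ in probability;
\item[(c)] $P(\pv\le\alpha)-\pi_\alpha(\theta)\to0$ for each fixed $\alpha\in(0,1)$.
\end{enumerate}
\end{theorem}

For $K=2$, results of type (a) are in \citet{WX} and \citet{W26}. We include it because it recovers the theorems of \citet{CQP}.

\begin{corollary}\label{normal}
Assume (M$_\nu$) with fixed $\nu>2$ and $\kappa$, and let $n_*\to\infty$. Then $T_{n0}/\sigma\to N(0,1)$ in distribution if and only if $\|\Omega\|_{\rm op}/\sigma\to0$. For fixed $K$, this condition follows from (A4) of \citet{CQP}. If it holds and $\lambda,m\to\infty$, then $\pv=1-\Phi(T_n/\sigma)+o_P(1)$. If also $\theta^T\Omega\theta=o(\sigma^2)$, the power is $\Phi\{\Phi^{-1}(\alpha)+\|\theta\|^2/\sigma\}+o(1)$.
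\end{corollary}

\begin{remark}\label{tune}
Theorem \ref{power} holds along every sequence. Hence, for each $\epsilon>0$, there is a fixed $\lambda$, depending only on $\epsilon,\alpha,s,\kappa$, for which the power is uniformly within $\epsilon$ of $\pi_\alpha$ once $n_*$ is large. The size error is then $O(n_*^{2-s})$. If $\lambda$ grows slowly, the loss of power tends to zero, and the size bound is multiplied by a factor that diverges as slowly as we wish.
\end{remark}

Our last theorem applies to every test, randomized or not.

\begin{theorem}\label{lower}
Fix $\alpha\in(0,1)$ and $s>2$. There are $\epsilon_0=\epsilon_0(\alpha)>0$ and $c_0=c_0(\alpha,s)>0$ with the following property. Let $K=2$, $n_1=n_2=n\ge3$, $G=(1,-1)$ and $W=I_p$. Suppose that a test has power within $\epsilon_0$ of $\pi_\alpha(\mu_1)$ for the populations $N(\mu_1,I_p)$ and $N(0,I_p)$, for every $\mu_1$. Then
\[
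|P(\text{reject }H_0)-\alpha|\ge c_0\,p^{-s-1}n^{2-s}
\]
for some null model that has independent coordinates with variances in $[1,2]$ and satisfies (M$_s$) with $\kappa=1+\sqrt s$.
\end{theorem}

\begin{remark}
Let $\kappa\ge1+\sqrt s$ and $0<\epsilon\le\epsilon_0$. Remark \ref{tune} and the case $p=1$ show that, among tests with power within $\epsilon$ of $\pi_\alpha$, the smallest worst-case size error under (M$_s$) has exact order $n_*^{2-s}$. Taking $p\to\infty$ with $p=n^{o(1)}$ shows that the exponent cannot be improved by adding (A3) and (A4).
\end{remark}

\section{Concluding remarks}\label{sec3}

For the GLHT problem, the best uniform order of the size error of a test with the power of the $L^2$-norm test is determined by the number of moments. It is attained in every dimension and for all covariance matrices, by a $p$-value that agrees asymptotically with that of \citet{CQP} under their assumptions.

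The rate belongs to the modified test, and we do not claim it for $T_n$ with a normal critical value. The test is randomized and depends on the choice of blocks. For $s>3$, a small loss of power requires long blocks and the constants are large, so the results are theoretical and we report no numerical study. The power statements concern fixed levels. By Lemma \ref{smooth} the power never exceeds $C\lambda^2\alpha$, so the test is not meant for levels much smaller than $\lambda^{-2}$.

We do not know whether the slowly diverging factor in Remark \ref{tune} is necessary, or what the best rate is for log-concave populations.

\begin{appendices}
\section{Technical details}

\subsection*{Proof of Lemma \ref{weights}}

Assume $s>3$. We use the topological method that \citet{BRV} applied to spherical designs. Let $\mathcal P$ be the span of the monomials $t^j$ with $j$ odd and $3\le j<s$, with norm $\|P\|=\max_{[-1,1]}|P'|$. Put
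\[
d=2r^2,\qquad a=(8\lambda r^8)^{-1},\qquad b_1=256\lambda^3r^{18},\qquad x_i=(i-1)/d\quad(1\le i\le d).
\]
For $\|P\|\le1$, let $y_i=x_i+P'(x_i)/d\in[-1,1]$, and define a linear functional on $\mathcal P$ by
\[
L_P(R)=b_1R(a)+\sum_{i=1}^d\{R(y_i)+R(-x_i)\}.
\]

Suppose $\|P\|=1$. Markov's polynomial inequality gives $|P''|\le r^2$ and $|P'''|\le r^4$ on $[-1,1]$. By Taylor's formula,
\[
P(y_i)-P(x_i)\ge\frac{3P'(x_i)^2}{4d},\qquad b_1|P(a)|\le\frac{b_1r^4a^3}{6}=\frac1{12r^2}.
\]
Since $P'$ is even, some $x_i$ lies within $1/d$ of a maximizer of $|P'|$, and there $|P'(x_i)|\ge1/2$. Thus $L_P(P)\ge(3/32-1/12)r^{-2}>0$. By Brouwer's theorem, the continuous map $P\mapsto L_P$ has a zero in the unit ball.

For such a zero, list the numbers $y_i$ and $-x_i$ together with $b_1$ copies of $a$. There are $b=b_1+4r^2$ numbers, and their odd power sums of orders $3\le j<s$ vanish. Their sum is within $1$ of $b_1a=32\lambda^2r^{10}$, and their sum of squares is at most $b_1a^2+2d=b_1a^2(1+1/\lambda)$. After division by their sum,
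\[
b\sum_iw_i^2\le\Big(1+\frac{4r^2}{b_1}\Big)\Big(1+\frac1\lambda\Big)\Big(1-\frac1{b_1a}\Big)^{-2}\le1+\frac2\lambda.
\]

\subsection*{Proof of Lemma \ref{mom}}

The coefficient of $A_k\Sigma_kA_k^T$ in $\Psi/m$ is $\sum_iw_i^2/(m\ell_k)$. Part (a) follows from $1\le b\sum_iw_i^2\le1+2/\lambda$ and $m\ell_kb\le n_k\le(1+1/\lambda)m\ell_kb$.

For independent centered real variables $\xi_i$, symmetrization and the inequalities of Khintchine and Minkowski give
\begin{equation}\label{MZ}
\Big\|\sum_i\xi_i\Big\|_s^2\le4s\sum_i\|\xi_i\|_s^2 .
\end{equation}
This proves (b) for $B$ of rank one. The general case follows from the spectral decomposition of $B$ and Minkowski's inequality.

For odd $j$ with $3\le j<s$, the contribution of each sample to the $j$th cumulant of $v^TX_1$ is a multiple of $\sum_iw_i^j=0$. The first cumulant is also zero. Every partition of a set of odd size has a block of odd size, so $\E(v^TX_1)^j=0$ for all $v$ and all odd $j<s$. Polarization gives (c).

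\subsection*{Proof of Lemma \ref{smooth}}

The Cauchy density satisfies $H'(x+t)\le2(1+t^2)H'(x)$ for real $x,t$. Since $|\Theta_\eps|\le\pi/2$, every number $H'\{\lambda(y_h-\Theta_\eps(h))\}$ is at most $C\lambda^2\overline H$, where $\overline H$ is the denominator in \eqref{phi}. Hence $\varphi\le C\lambda^2$.

The function $\varphi$ is homogeneous of degree zero, and it is smooth away from $0$ by the implicit function theorem. Polarization costs a factor of at most $j^j/j!$. It therefore suffices to bound the first $2r$ derivatives of $t\mapsto\varphi(h+te)$ at $0$ when $\|h\|=1$ and $\|e\|_*\le1$. Put $M_\eps=1+|Q_\eps(e)|$. Then $M_1\le2$. The inequality $(\E_\eps|Q_\eps(e)|^i)^{1/i}\le i\|e\|$ of \citet{Bon} gives $\E_\eps M_\eps^i\le(1+2r)^i$ for $i\le2r$.

Use $\arctan(x/y)=(2\mathrm i)^{-1}\log\{(y+\mathrm ix)/(y-\mathrm ix)\}$ with
\[
x=Q_\eps(h)+tQ_\eps(e),\qquad y=(1+2t\langle h,e\rangle+t^2\|e\|^2)^{1/2}.
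\]
At $t=0$ we have $|y\pm\mathrm ix|\ge1$. So $\Theta_\eps(h+te)$ extends analytically to the complex disc $|t|\le c/M_\eps$, where it differs from $\Theta_\eps(h)$ by at most $CM_\eps|t|$. Also $|H'(x+z)|\le4H'(x)$ for real $x$ and complex $|z|\le1/2$. Set $\xi_\eps(t,v)=\lambda\{y_h+v-\Theta_\eps(h+te)\}$. It follows that $H'(\xi_\eps)$ and $H(\xi_\eps)-H(\xi_\eps(0,0))$ are analytic and bounded by $C\lambda^2\overline H$ for $|t|\le c/(\lambda M_\eps)$ and $|v|\le c/\lambda$. Define
\[
R_1=\frac{\E_\eps\{H(\xi_\eps)-H(\xi_\eps(0,0))\}}{\lambda\overline H},\qquad
R_2=\frac{\E_\eps H'(\xi_\eps)}{\overline H},\qquad R_3=\frac{H'(\xi_1)}{\overline H}.
\]
Apply Cauchy's estimates for each $\eps$ and then average. This bounds the Taylor coefficients of $R_1,R_2,R_3$ of total order $j\le2r$ at $(0,0)$ by $\Lambda^{C(j+1)}$. At that point $R_1=0$ and $\partial_vR_1=R_2=1$. Moreover,
\[
\varphi(h+te)=(R_3/R_2)(t,v(t)),\qquad\text{where }R_1(t,v(t))=0.
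\]

Replacing $R_1,R_2,R_3$ by their Taylor polynomials of degree $2r$ leaves the first $2r$ derivatives of this expression at $0$ unchanged. For some absolute $C_1$, these polynomials satisfy
\[
|R_1-v|\le\Lambda^{C_1}(|t|+|v|^2),\qquad |R_2-1|\le\Lambda^{C_1}(|t|+|v|),\qquad|R_3|\le\Lambda^{C_1}
\]
when $|t|,|v|\le\delta:=\Lambda^{-C_1}/4$. By Rouch\'e's theorem, for $|t|\le\delta^2$ there is exactly one root $v(t)$ with $|v(t)|<\delta$. It is analytic in $t$, and $|R_2(t,v(t))|\ge1/2$. Cauchy's estimate now bounds the $j$th derivative by $2\Lambda^{C_1}j!\,\delta^{-2j}\le\Lambda^{Cs}$.

\subsection*{Proof of Lemma \ref{two}}

Here $\lesssim$ hides a factor $\Lambda^{Cs}$. For fixed $x_1,x_2$, put
\[
g(t_1,t_2)=f(t_1x_1,t_2x_2,z_3,\ldots,z_m)=\varphi(h^0+t_1e_1+t_2e_2+t_1t_2e_3).
\]
The array $h^0$ holds the entries $z_j^Tz_l$, the arrays $e_1$ and $e_2$ hold the entries $x_1^Tz_l$ and $x_2^Tz_l$, and $e_3$ holds the single entry $x_1^Tx_2$. Their supports are disjoint, so the argument of $\varphi$ always has norm at least $\rho$. Let $a_i=\|e_i\|_*/\rho$ and $a=a_1a_2+a_3$. For $i,j\le r$ and $t_1,t_2\in[0,1]$, the chain rule and Lemma \ref{smooth} give
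\begin{equation}\label{mixed}
|\partial_1^i\partial_2^jg|\lesssim\sum_{l=0}^{\min(i,j)}a_3^l(a_1+t_2a_3)^{i-l}(a_2+t_1a_3)^{j-l}.
\end{equation}
Let $\mathcal T_i$ take the Taylor polynomial of degree $r-1$ in $t_i$ at $t_i=0$. Let $R$ be the value of $(1-\mathcal T_1)(1-\mathcal T_2)g$ at $(1,1)$. We claim that
\begin{equation}\label{rem}
|R|\lesssim a^s .
\end{equation}
Recall that $r-1<s\le r$. By symmetry there are three cases.

(1) $a_1,a_2,a_3\le1$. Then $(a_1+a_3)(a_2+a_3)\le3a$ and $a\le2$. Hence $|R|\le\sup|\partial_1^r\partial_2^rg|\lesssim a^r\lesssim a^s$.

(2) Either $a_1,a_2>1$, or $a_1,a_2\le1<a_3$. Then each of $1,a_1,a_2,a_3,a_1a_2$ is at most $a$. By \eqref{mixed}, the values of $g$, $\mathcal T_1g$, $\mathcal T_2g$ and $\mathcal T_1\mathcal T_2g$ at $(1,1)$ are all $\lesssim a^{r-1}\le a^s$.

(3) $a_2\le1<a_1$. Then $a_2+a_3\le a$ and $(a_1+a_3)a_2\le a$. Write $R=(1-\mathcal T_2)g-\mathcal T_1(1-\mathcal T_2)g$. Since $|\partial_2^jg(1,t_2)|\lesssim a^j$, the first term is $\lesssim\min\{a^r,(1+a)^{r-1}\}\lesssim a^s$ in absolute value. The second is bounded by
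\[
\sum_{i<r}\sup_{t_2}|\partial_1^i\partial_2^rg(0,t_2)|
\lesssim\sum_{l\le i<r}a_3^l\{(a_1+a_3)a_2\}^{i-l}a_2^{r-i}
\lesssim\sum_{i<r}a^ia_2^{s-i}\lesssim a^s .
\]
This proves \eqref{rem}.

Now take $x_i=X_i$. We have $\|e_1\|^2=X_1^T(\sum_lz_lz_l^T)X_1$ and $Q_1(e_1)=X_1^TZ$. Lemma \ref{mom}(b), applied twice in the case of $a_3$, gives
\[
\E a_1^s=\E a_2^s\lesssim\Big(\frac{S+|Z|^2}{\rho^2}\Big)^{s/2},\qquad
\E a_3^s\lesssim\Big(\frac{\tr\Psi^2}{\rho^2}\Big)^{s/2}.
\]
As $a_1$ and $a_2$ are independent, $\E a^s\lesssim J$.

The difference $f-R$ is $\mathcal T_1g+\mathcal T_2g-\mathcal T_1\mathcal T_2g$ at $(1,1)$. These three terms are $\lesssim(1+a_1+a_2+a)^{r-1}$, so they are integrable. Each is a polynomial of degree less than $s$ in one of $X_1,X_2$ when the other is fixed, and $\Delta_1\Delta_2$ makes this polynomial odd. By Lemma \ref{mom}(c), $\E\,\Delta_1\Delta_2(f-R)=0$. Finally, $a$ is unchanged by the signs of $X_1$ and $X_2$, so \eqref{rem} gives $\E|\Delta_1\Delta_2R|\lesssim J$.

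\subsection*{Proof of Lemma \ref{self}}

Put $\gamma^2=\tr\Psi^2=\E|z_l|^2$ and $\delta=(8s\kappa^2)^{-s/(s-2)}/32$. If $\xi\ge0$ and $\|\xi\|_{s/2}\le4s\kappa^2\E\xi$, H\"older's inequality gives $P(\xi\ge\E\xi/2)\ge32\delta$. By Lemma \ref{mom}(b), this applies to the independent variables $|z_l|^2$. Given $z_j$, it also applies to the independent variables $(z_j^Tz_l)^2$, $l\ne j$, which have mean $|z_j|^2$.

Each of these $m-1$ families has at least $m/4$ members. By Chernoff's bound, except with probability $e^{-\delta m}$, at least $4\delta m$ members of a given family reach half their mean. Thus the event
\[
\mathcal E=\{\rho^2\ge\delta mS,\ S\ge\delta m\gamma^2\}
\]
satisfies $P(\mathcal E^c)\le me^{-\delta m}\le\{(s+1)/\delta\}^{s+1}m^{-s}$. On $\mathcal E$,
\begin{equation}\label{J}
J\le2(\delta m)^{-s}(1+|Z|^2/S)^s .
\end{equation}

Let $B=\gamma\sqrt m$, let $Z'=\sum_lz_l1\{|z_l|\le B\}$, and let $L$ be the number of $l$ with $|z_l|>B$. Since the $z_l$ are centered, $|\E Z'|\le m\gamma^2/B=B$. For independent centered vectors $\xi_l$ in a Hilbert space and $t\ge2$, the $L^t$ norm of $|\sum_l\xi_l|$ is at most $Ct\{(\sum_l\E|\xi_l|^2)^{1/2}+\|\max_l|\xi_l|\|_t\}$ \citep{Pin}. Hence $\|\,|Z'|\,\|_{2s}\le CsB$. Next, $L$ is a sum of independent indicators with $\E L\le1$, so $\E e^L\le e^2$ and $\|L\|_s\le Cs$. By the Cauchy--Schwarz inequality, $|Z-Z'|^2\le LS$. Therefore
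\[
\big\|1_{\mathcal E}|Z|^2/S\big\|_s\le\frac{2\|\,|Z'|\,\|_{2s}^2}{\delta B^2}+2\|L\|_s\le\frac{Cs^2}{\delta}.
\]
Together with \eqref{J} and $\delta^{-1}\le\Lambda^{Cs/(s-2)}$, this proves the lemma.

\subsection*{Proof of Theorem \ref{size} and Corollary \ref{light}}

Under $H_0$, the density of $\pv$ at $u$ is $\E f(X_1,\ldots,X_m)$. Let $\mathcal A_j=1-\Delta_j$, which averages over the sign of $x_j$. Expand $\prod_j(\mathcal A_j+\Delta_j)$, and group the terms with at least two factors $\Delta$ by the first two of them:
\[
f=\Big(\prod_l\mathcal A_l\Big)f+\sum_i\Delta_i\Big(\prod_{l\ne i}\mathcal A_l\Big)f
+\sum_{i<j}\Delta_i\Delta_j\Big(\prod_{l<j,\,l\ne i}\mathcal A_l\Big)f .
\]
Replacing every $x_j$ by $\eps_jx_j$ leaves $F_h$ and $y_h$ unchanged and turns $\Theta_1$ into $\Theta_\eps$. By \eqref{phi}, the first term is identically $1$.

Each summand of the second term is odd in one variable and even in the others, so it changes sign when all variables do. But $f$, and hence each summand, is invariant under that change. So the second term is identically $0$.

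In the expectation of the third term, $\mathcal A_l$ multiplies $X_l$ by an independent fair sign. The function $f$ is symmetric in its arguments and bounded by $C\lambda^2$. Conditioning on all variables except $X_i$ and $X_j$, Lemmas \ref{two} and \ref{self} bound the mean of each summand by $\Lambda^{Cs^2/(s-2)}m^{-s}$ in absolute value. There are fewer than $m^2$ summands, and $m\ge n_*/(2\lambda b)\ge\Lambda^{-C}n_*$. The theorem follows.

For $s=\lambda\ge4$ and $\kappa=\kappa_0s$, we have $\eta\le\{(\kappa_0s^3)^{2C}n_*^{-1/2}\}^s$ and $\lambda b\le260s^{22}$. Taking $s=\lceil n_*^c\rceil$ with $c$ small proves the corollary.

\subsection*{Proof of Theorem \ref{power}}

We may assume $\nu\le3$, and constants may now depend on $\nu$ and $\kappa$. Parts (a) and (b) of Lemma \ref{mom} do not use the order of the weights, so (b) holds with $\nu$ in place of $s$. Put
\[
\tau^2=2\tr\Omega^2+4\theta^T\Omega\theta,\qquad U(x)=\frac1{m(m-1)}\sum_{j\ne l}x_j^Tx_l .
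\]
The variable $\|\theta+N\|^2$ is a quadratic Gaussian polynomial with variance $\tau^2$. By \citet{CW},
\begin{equation}\label{CW}
\sup_tP\big(\big|\|\theta+N\|^2-t\big|\le x\tau\big)\le C\sqrt x\qquad(x>0).
\end{equation}

\emph{Comparison with $T_n$.} The average of $U(V)$ over all permutations within the samples is $T_n$. So $T_n$ is a conditional expectation of $U(V)$. By \eqref{var} and Lemma \ref{mom}(a),
\begin{equation}\label{RB}
\E\{U(V)-T_n\}^2=\frac{2\tr\Psi^2}{m(m-1)}+\frac{4\theta^T\Psi\theta}m-\Var(T_n)=o(\tau^2).
\end{equation}

\emph{Gaussian replacement.} Replace the $X_j$ one at a time by independent $\xi_j\sim N(0,\Psi)$. The part of $U(\theta+x)$ that involves $x_j$ is $2S_j^Tx_j/\{m(m-1)\}$, where $S_j=\sum_{l\ne j}(\theta+x_l)$. By Lemma \ref{mom}(b) and \eqref{MZ}, at every stage its $L^\nu$ norm is at most
\[
Cm^{-2}(m^2\theta^T\Psi\theta+m\tr\Psi^2)^{1/2}\le C\tau m^{-1/2}.
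\]
For a bounded $\psi$ with three bounded derivatives, a second-order Taylor expansion shows that $\E\psi\{(U-t)/\tau\}$ changes by $O(m^{1-\nu/2})$ in total, uniformly in $t$.

For Gaussian vectors, $U(\theta+\xi)=\|\theta+\overline\xi\|^2-\tr\widehat\Psi/m$, where $\widehat\Psi$ is their sample covariance matrix. The last term has variance $2\tr\Psi^2/\{m^2(m-1)\}=o(\tau^2)$. We may write $\overline\xi=N+N'$, with $N'$ an independent centered Gaussian vector and $\Cov(N')\le4\Omega/\lambda$. Hence $U(\theta+\xi)-(\|\theta+N\|^2-\tr\Omega)$ has mean zero and variance $o(\tau^2)$. With \eqref{CW} and \eqref{RB}, this proves (a).

For (b) and (c) it suffices to argue along subsequences. We may assume that $\|\theta\|^2/\sigma$ is bounded or tends to infinity, and that the $i$th largest eigenvalue of $\Omega/\sigma$ converges to some $d_i\ge0$ for every $i$. Then $F_\Omega(\sigma\,\cdot)$ converges to the distribution function $F$ of
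\begin{equation}\label{limit}
\Big(1-2\sum_{i\ge1}d_i^2\Big)^{1/2}N_0+\sum_{i\ge1}d_i(N_i^2-1),
\end{equation}
where the $N_i$ are independent standard normal variables. This law has a density and its support is an interval. So the convergence is uniform, and $F^{-1}$ is continuous on $(0,1)$. Let $\widehat\sigma_h=2\|h\|/\{m(m-1)\}$, so that $\tan\Theta_\eps(h)=U(\eps V)/\widehat\sigma_h$ and $\widehat\sigma_h^2=\E_\eps U(\eps V)^2$. Note that
\begin{equation}\label{shift}
\E\{U(\eps V)-U(\eps X)\}^2=\frac{2(2\theta^T\Psi\theta+\|\theta\|^4)}{m(m-1)}\le C\Big(\frac{\sigma\|\theta\|^2}m+\frac{\|\theta\|^4}{m^2}\Big).
\end{equation}

\emph{The case of bounded $\|\theta\|^2/\sigma$.} Here $\tau$ has the same order as $\sigma$, and \eqref{shift} is $o(\sigma^2)$. The variables $(X_j^TX_l)^2/\tr\Psi^2$ have mean one and bounded moments of order $\nu/2$. Their average over $j<l$ is an average of means of $\lfloor m/2\rfloor$ independent terms, so it tends to one in $L^1$. Consequently $\widehat\sigma_h/\sigma\to1$ in probability.

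Let $\eps'$ be an independent copy of $\eps$. The pair $(\eps_jX_j,\eps_j'X_j)$ has the same covariance matrix as two independent $N(0,\Psi)$ vectors. The replacement argument, applied to these pairs with $\theta=0$, shows that $U(\eps X)/\sigma$ and $U(\eps'X)/\sigma$ converge jointly to independent variables with law $F$. As in \citet{Hoe}, the variance of $\E_\eps\psi\{U(\eps X)/\sigma\}$ then tends to zero. So the conditional law of $U(\eps X)/\sigma$, and hence that of $\tan\Theta_\eps(h)$, converges to $F$ in probability.

Since $\lambda\to\infty$, $F_h$ converges uniformly in probability to the continuous distribution function that equals $F\circ\tan$ on $(-\pi/2,\pi/2)$. By \eqref{RB}, $\Theta_1(h)+\zeta/\lambda=\arctan(T_n/\sigma)+o_P(1)$. This proves (b). Part (c) follows from (a), (b), \eqref{CW} and the continuity of $F^{-1}$.

\emph{The case $\|\theta\|^2/\sigma\to\infty$.} Now $\tau=o(\|\theta\|^2)$, so $T_n/\|\theta\|^2$ and $U(V)/\|\theta\|^2$ tend to one in probability. By \eqref{shift}, $\E\widehat\sigma_h^2=o(\|\theta\|^4)$. Thus $\Theta_1(h)\to\pi/2$ in probability, while $\E_\eps\tan^2\Theta_\eps(h)\le1$. Hence $\pv\to0$ in probability. Chebyshev's inequality gives $1-F_\Omega(T_n)\to0$ in probability and $\pi_\alpha(\theta)\to1$. So (b) and (c) hold.

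\subsection*{Proof of Corollary \ref{normal}}

Theorem \ref{power}(a) does not involve the test. It holds whenever $n_*\to\infty$, as we see by taking $s=3$, $b=1$ and $\lambda=\lfloor\sqrt{n_*}\rfloor$. The subsequential limits of $T_{n0}/\sigma$ are therefore the laws \eqref{limit}. Such a law has third cumulant $8\sum_id_i^3$, so it is standard normal if and only if $d_1=0$.

With equal indices, (A4) reads $\tr(W\Sigma_k)^4=o[\{\tr(W\Sigma_k)^2\}^2]$. The nonzero eigenvalues of $\Omega_k=A_k\Sigma_kA_k^T/n_k$ are proportional to those of $W\Sigma_k$. Hence $\|\Omega_k\|_{\rm op}^2=o(\tr\Omega^2)$, and summing over a fixed number of groups gives $\|\Omega\|_{\rm op}=o(\sigma)$. The remaining assertions follow from Theorem \ref{power}(b) and (c), because $\Var(\theta^TN)=\theta^T\Omega\theta$.

\subsection*{Proof of Theorem \ref{lower}}

We first show that the power function is curved at the null. Let $\beta(v)$ be the Gaussian power at $\mu_1=v/\sqrt n$. By sufficiency, $\beta(v)=\E\psi(v+\xi)$ with $0\le\psi\le1$ and $\xi\sim N(0,I_p)$. Average $\beta(v)$ and $\pi_\alpha(v/\sqrt n)$ over $v\sim N(0,tp^{-1/2}I_p)$, where $t\ge0$. This gives
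\[
B(t)=\E\psi\{(1+t/\sqrt p)^{1/2}\xi\},\qquad B_0(t)=P\big[\{1+t/(2\sqrt p)\}\chi_p^2>\chi^2_{p,\alpha}\big],
\]
where $\chi^2_{p,\alpha}$ is the upper $\alpha$ quantile, and $|B-B_0|\le\epsilon_0$. For $x\ge1$, the second derivative in $x$ of the $N(0,xI_p)$ density has $L^1$ norm at most $2p$. So $|B''|,|B_0''|\le2$, and therefore $|B'(0)-B_0'(0)|\le C\sqrt{\epsilon_0}$.

If $f_p$ is the $\chi_p^2$ density, then $B_0'(0)=\chi^2_{p,\alpha}f_p(\chi^2_{p,\alpha})/(2\sqrt p)$. This is positive for every $p$ and has a positive limit, by the local central limit theorem. On the other hand, $B'(0)=\sum_i\partial_i^2\beta(0)/(2\sqrt p)$. If $\epsilon_0$ is small, some coordinate, say the first, therefore satisfies
\begin{equation}\label{curv}
\partial_1^2\beta(0)\ge c_1/\sqrt p,\qquad c_1=c_1(\alpha)>0.
\end{equation}

As in \citet{BSav}, we now hide a shift of the mean behind rare large values. Let $A\ge1$ and $0\le t\le1$. Start with two $N(0,I_p)$ samples. To the first coordinate of each $Y_{1i}$ add $A\sqrt n(I_i-t/n)$, where the $I_i$ are independent Bernoulli variables with mean $t/n$. This is a null model. Its rejection probability is
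\[
g(t)=\Gamma(t,-At),\qquad \Gamma(t,x)=\sum_jP\{\mathrm{Bin}(n,t/n)=j\}\beta_j(x).
\]
Here $\beta_j(x)$ is the rejection probability when these $n$ coordinates are all shifted by $x/\sqrt n$, and $j$ of them, chosen at random, are shifted by a further $A\sqrt n$.

The parameter $x$ shifts a standard Gaussian vector along a unit vector, so the first three derivatives of $\beta_j$ are bounded by an absolute constant. Each derivative in $t$ takes a finite difference in $j$, with a factor of at most one. Hence all partial derivatives of $\Gamma$ of order at most three are bounded by an absolute constant. With \eqref{curv},
\[
g''(0)\ge c_1A^2/\sqrt p-CA,\qquad |g'''|\le CA^3 .
\]
Take $A=C_2\sqrt p$, with $C_2=C_2(\alpha)$ so large that $g''(0)\ge1$. Take $t_0=c_2A^{-s-1}n^{1-s/2}$, with $c_2\le1/4$ so small that $g''\ge1/2$ on $[0,2t_0]$. Then $g(2t_0)-2g(t_0)+g(0)\ge t_0^2/2$. For some $t\in\{0,t_0,2t_0\}$ we thus have
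\[
|g(t)-\alpha|\ge t_0^2/8=c_0\,p^{-s-1}n^{2-s}.
\]
Finally, $\E|A\sqrt n(I_i-t/n)|^s\le2tA^sn^{s/2-1}\le1$, and a standard normal variable has $L^s$ norm at most $\sqrt s$. So the variances lie in $[1,2]$, and (M$_s$) holds with $\kappa=1+\sqrt s$.

\end{appendices}

\end{document}
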